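# Stochastic Shortest Paths via One Explicit Cost Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a graph whose edge lengths are independent normal variables with nonnegative means, and a deadline no smaller than the least mean of a path. Nikolova, Kelner, Brand and Mitzenmacher showed that a path most likely to meet the deadline lies at an extreme point of a two-dimensional region, and that finding it by listing these points takes time $n^{\Theta(\log n)}$ in the worst case. We give a short, self-contained proof. The hard ingredient is Carstensen's $n^{\Omega(\log n)}$ lower bound on the number of extreme points. We replace its recursive construction by a single formula, verified by comparing powers of a small number. The formula uses weights of $O(\log^2 n)$ bits, which is optimal up to a constant factor.

## 1 Introduction

A traveller facing random delays wants the route with the best chance of arriving on time. For independent normal edge lengths, this chance depends only on the mean and variance of the route, so each route becomes a point in the plane. The main theorem of Nikolova, Kelner, Brand and Mitzenmacher [10, Theorem 2] says that, if some route is on time in expectation, it suffices to examine the extreme points of the region above and to the right of the convex hull of these points. It also says that doing so takes time $n^{\Theta(\log n)}$.

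The proof in [10] uses quasi-convex maximization to locate the optimum, and imports the number of extreme points from the theory of parametric shortest paths. Most of the difficulty lies in that import, and specifically in its lower bound. Our aim is to prove everything, including the lower bound, by short direct arguments.

### 1.1 Our Results

We prove the theorem, for nonnegative means and a deadline at least the smallest path mean, in three steps.

1. The arithmetic–geometric mean inequality places an optimum at an extreme point.
2. Repeated doubling bounds the number of extreme points and lists them, in time $n^{\log n+O(1)}$.
3. One explicit cost function on a layered graph produces $n^{\Omega(\log n)}$ extreme points.

The first two steps use known ideas. The contribution is the third, which needs no recursively built graph, no inductive invariant and no system of nested intervals. It also lowers the bit length of the weights from the $O(\log^3 n)$ of [3, 8] to $O(\log^2 n)$.

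As in [10], the lower bound concerns the number of extreme points, and hence the algorithms that list them. We do not claim that every algorithm for the problem needs superpolynomial time.

### 1.2 Related Work

The upper bound for parametric shortest paths is due to Gusfield [4]. Our Lemma 2 is his argument, run as an algorithm; see [3, 5] for polyhedral versions. Replacing a square root by a parametric linear objective, as in Lemma 1, is also an old device; see Ishii et al. [6].

The lower bound is due to Carstensen [2]. Mulmuley and Shah [8] simplified it. Gajjar and Radhakrishnan [3] corrected and streamlined their induction and extended it to planar graphs. Theirs is the simplest earlier proof we know. Each round joins three copies of the previous graph, one of them reversed, with a linking gadget, and maintains a six-part predicate over nested parameter intervals. Part of that work serves planarity, which we do not obtain.

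We take two ideas from [3, 8]. A digit of the parameter is selected by a change of height with quadratic cost, and the cost of a subpath can contain its starting height multiplied by the digits selected earlier. We extract a product by subtracting two readings of a register whose contents are otherwise irrelevant, a trick familiar from Ben-Or and Cleve [1]. What is new here is the closed formula that combines these ideas, together with its direct verification.

For surveys of parametric optimization see [7, 9]. Michini and Wang [7] report recent tight bounds of Chillara, Gajjar and Raja for several parameters; we have not seen that argument.

## 2 Problem definitions and extreme points

### 2.1 Stochastic shortest paths

Let $G$ be a directed graph on $n$ nodes, without loops or parallel edges, in which a destination $T$ is reachable from a source $S$. Undirected graphs are covered in Section 5.2. The edge lengths are independent, with distributions $N(\mu_e,\sigma_e^2)$ and $\mu_e\ge 0$. Logarithms are to base 2, and running times count arithmetic operations and comparisons.

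The *point* of a path or walk is the pair $(m,s)$, where $m$ is the sum of its edge means and $s$ is the sum of its edge variances. Let $P$ be the set of points of simple $ST$-paths. A path meets the deadline $t$ with probability $\Phi((t-m)/\sqrt s)$, where $\Phi$ is the standard normal distribution function. So the problem is

$$\max_{(m,s)\in P}\ \frac{t-m}{\sqrt s}. \tag{1}$$

For this to be defined, we assume that every $ST$-path has positive variance.

### 2.2 The dominant and its corners

The *dominant* of a finite set $Q\subset\mathbb R^2$ is $\operatorname{conv}(Q)+\mathbb R_{\ge0}^2$. For $Q=P$ it is the dominant of the path polytope shadow of [10]. Call a point of $Q$ a *corner* if, for some $\lambda>0$, it is the unique minimizer of $m+\lambda s$ over $Q$.

The corners are exactly the extreme points of the dominant. Indeed, a point of a polyhedron is extreme if and only if it uniquely minimizes some linear function, and on a dominant such a function must have both coefficients positive.

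The corners determine the dominant, so discarding other points of $Q$ does not change the set of corners. A planar convex hull computation finds them in time $O(|Q|\log|Q|)$. As $\lambda$ increases, the minimizer runs through the corners in order of decreasing $s$, switching where two consecutive corners tie.

## 3 Stochastic shortest paths with normal distributions

We first locate the optimum, and then count and list the candidates.

**Lemma 1.** *Let $m_0$ be the smallest mean of an $ST$-path. If $t>m_0$, every optimal point of (1) is a corner of $P$. If $t=m_0$, some optimal point is a corner.*

*Proof.* Suppose $t>m_0$. Let $(m^*,s^*)$ be optimal, with value $c>0$, and put $\lambda=c/(2\sqrt{s^*})$. For every $(m,s)\in P$,

$$m^*+2\lambda s^*\;=\;t\;\le\; m+c\sqrt s\;=\;m+2\lambda\sqrt{ss^*}\;\le\; m+\lambda s+\lambda s^*.$$

Hence $m^*+\lambda s^*\le m+\lambda s$. Equality forces $s=s^*$ in the last inequality of the chain, and then $m=m^*$. So $(m^*,s^*)$ is a corner.

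If $t=m_0$, the optimal points are those of mean $m_0$. The one of least variance uniquely minimizes $m+\lambda s$ for all small $\lambda>0$. ∎

**Lemma 2.** *The set $P$ has at most $2n^{\log n+2}$ corners. They can be listed, each with a simple path attaining it, in time $n^{\log n+O(1)}$.*

*Proof.* Let $W_r(u,v)$ be the set of points of walks from $u$ to $v$ with at most $2^r$ edges, allowing the empty walk. Then $|W_0(u,v)|\le1$, and

$$W_{r+1}(u,v)=\bigcup_w\big(W_r(u,w)+W_r(w,v)\big).$$

Suppose we have listed the corners of every set $W_r(\cdot,\cdot)$, at most $q$ for each, together with walks attaining them. A corner of $W_{r+1}(u,v)$ is a sum $p+p'$ where, for some $w$ and some common $\lambda$, the points $p$ and $p'$ are the unique minimizers in $W_r(u,w)$ and $W_r(w,v)$.

For fixed $w$, each minimizer switches at most $q-1$ times as $\lambda$ increases. So fewer than $2q$ pairs occur, and merging the two lists of switching values produces them all. This gives at most $2nq$ candidates, from which a convex hull computation selects the corners. By induction, $W_r(u,v)$ has at most $(2n)^r$ corners.

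Take $r=\lceil\log n\rceil$, so that $P\subseteq W_r(S,T)$ and $(2n)^r\le 2n^{\log n+2}$. Deleting cycles from a walk increases neither coordinate of its point. Thus $P$ and $W_r(S,T)$ have the same corners, and deleting cycles from the stored walks gives simple paths attaining them. The total work is $(2n)^r n^{O(1)}$. ∎

The next lemma is proved in Section 4.

**Lemma 3.** *For every $k\ge1$ there is an acyclic graph with at most $8^k$ nodes, and with positive edge means and variances, for which $P$ has at least $2^{k^2}$ corners.*

Taking $k=\lfloor(\log n)/3\rfloor$ and adding isolated nodes gives an $n$-node graph with at least $n^{(1/9-o(1))\log n}$ corners. Together with Lemma 2 this yields the following.

**Corollary 1.** *The largest possible number of corners of $P$ in an $n$-node graph is $n^{\Theta(\log n)}$.*

We can now prove the theorem of [10].

**Theorem 1.** *In the model of Section 2.1, let $t$ be at least the smallest mean of an $ST$-path. Then (1) has an optimum at an extreme point of the dominant of $P$. Listing the extreme points and selecting the best one finds an optimal path, and its worst-case running time is $n^{\Theta(\log n)}$.*

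*Proof.* The first claim is Lemma 1. List the corners by Lemma 2 and, among those with $m\le t$, return one maximizing $(t-m)^2/s$. This path is optimal and is found in time $n^{\log n+O(1)}$. By Corollary 1, the list has length $n^{\Omega(\log n)}$ in the worst case. ∎

The enumeration procedure in [10] spends polynomial time per extreme point, so Corollary 1 gives the same bound for that procedure.

## 4 Graphs with many extreme points

### 4.1 The graph and its cost function

Put $N=2^k$ and $\varepsilon=1/(4N^5)$. The graph has a node $(j,y)$ for all integers $1\le j\le N$ and $j-1\le y\le (j-1)N$. For $j<N$ it has the edges

$$(j,y)\to(j+1,\,y+\delta),\qquad \delta\in\{1,\dots,N\}.$$

The source is $(1,0)$, and each node with $j=N$ has an edge to an extra node $T$. Each layer has fewer than $N^2$ nodes, so there are at most $N^3=8^k$ nodes in all.

An $ST$-path is the same thing as a sequence of steps $d=(d_1,\dots,d_{N-1})$ with entries in $\{1,\dots,N\}$. Its $j$th edge leaves the node $(j,y_j)$, where

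$$y_j=d_1+\dots+d_{j-1}.$$

Write $z_j=y_jd_j$, and note that the $j$th edge alone determines both $d_j$ and $z_j$.

The *level* $\nu(j)\in\{0,\dots,k-1\}$ of a position $1\le j<N$ is the exponent of 2 in $j$. We use one property of levels:

> $(*)$ If $g<\nu(j)$, then $j\pm2^g$ are positions of level $g$, and every position other than $j$ between them has level at most $g$.

This holds because $j$ and $N$ are multiples of $2^{\nu(j)}$, and $\nu(j\pm i)=\nu(i)$ for $0<i<2^{\nu(j)}$.

Define the cost of a path by

$$L_\lambda(d)=\sum_{j=1}^{N-1}\varepsilon^{\nu(j)}\Big(\tfrac12\,\varepsilon^{\nu(j)}d_j^2-\lambda d_j+\sum_{0\le g<\nu(j)}\varepsilon^{g}\big(z_{j+2^g}-z_{j-2^g}\big)\Big). \tag{2}$$

For each string of digits $x=(x_0,\dots,x_{k-1})\in\{1,\dots,N\}^k$, define a parameter value $\lambda_x$ and a path $d^x$ by

$$\lambda_x=\sum_{g=0}^{k-1}x_g\varepsilon^g,\qquad d^x_j=x_{\nu(j)}.$$

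For $k=3$, the path is $(x_0,x_1,x_0,x_2,x_0,x_1,x_0)$.

The idea is that a step of level $h$ should read off the digit $x_h$ of $\lambda_x$. To do so, it must cancel the earlier digits from the term $-\lambda_x d_j$, which requires the products $x_gd_j$ for $g<h$. No single edge knows such a product. But once the lower levels are correct, $z_{j+2^g}-z_{j-2^g}$ equals $x_gd_j$ plus a constant.

### 4.2 The shortest paths

**Lemma 4.** *For every $x$, the path $d^x$ is the unique minimizer of $L_{\lambda_x}$.*

*Proof.* Substituting $\lambda_x$ in (2) gives

$$L_{\lambda_x}(d)=\sum_{j=1}^{N-1}\sum_{g=0}^{k-1}\varepsilon^{\nu(j)+g}\,c_{j,g}(d),\qquad
c_{j,g}(d)=-x_gd_j+\begin{cases} z_{j+2^g}-z_{j-2^g}, & g<\nu(j),\\ \tfrac12 d_j^2, & g=\nu(j),\\ 0, & g>\nu(j).\end{cases}$$

There are fewer than $N^2$ terms. Each satisfies $|c_{j,g}|\le N^3$, since $0\le z_i\le (N-2)N^2$ and $x_gd_j\le N^2$.

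Let $d\ne d^x$, and let $h$ be the lowest level of a position at which they differ. We claim that

$$c_{j,g}(d)=c_{j,g}(d^x)\quad\text{whenever }\min(\nu(j),g)<h.$$

If $g\ge\nu(j)$, then $\nu(j)<h$ and $c_{j,g}$ depends only on $d_j$, so the claim holds. If $g<\nu(j)$, then $g<h$. By $(*)$, both paths take the step $x_g$ at positions $j\pm2^g$. So for both paths,

$$c_{j,g}=x_g\big(y_{j+2^g}-y_{j-2^g}-d_j\big)=x_g\sum_{\substack{j-2^g\le i<j+2^g\\ i\ne j}}d_i .$$

By $(*)$ again, this sum involves only levels at most $g$, where the paths agree. The claim follows.

Thus only terms with $\nu(j)\ge h$ and $g\ge h$ contribute to $L_{\lambda_x}(d)-L_{\lambda_x}(d^x)$. Those with $\nu(j)=g=h$ contribute

$$\varepsilon^{2h}\sum_{j:\,\nu(j)=h}\tfrac12(d_j-x_h)^2\;\ge\;\tfrac12\varepsilon^{2h}.$$

Each of the others carries a factor of at most $\varepsilon^{2h+1}$. Together they contribute, in absolute value, less than $N^2\cdot2N^3\cdot\varepsilon^{2h+1}=\tfrac12\varepsilon^{2h}$. Hence $L_{\lambda_x}(d)>L_{\lambda_x}(d^x)$. ∎

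*Proof of Lemma 3.* Every term in the expansion of (2) is a fixed multiple of $d_i^2$, $z_i$ or $\lambda d_i$ for a single position $i$. Charge it to the $i$th edge. This assigns numbers $a_e,w_e$ to the edges, zero on the edges entering $T$, such that

$$L_\lambda(d)=\sum_{e\text{ on }d}(a_e+\lambda w_e)$$

for all $d$ and $\lambda$. Choose $K$ larger than all $|a_e|$ and $|w_e|$, and set

$$\mu_e=K+a_e,\qquad \sigma_e^2=K+w_e.$$

Every $ST$-path has $N$ edges, so its point satisfies $m+\lambda s=L_\lambda(d)+NK(1+\lambda)$. By Lemma 4, $d^x$ is the only path minimizing $m+\lambda_xs$, and $\lambda_x>0$. Its point is therefore a corner, attained by no other path. Different strings $x$ give different paths, so there are at least $N^k=2^{k^2}$ corners. ∎

## 5 Extensions

### 5.1 Small integer weights

Consider the edge $e$ from $(i,y)$ to $(i+1,y+\delta)$. The quantity $z_i$ occurs in (2) at most twice, for $j=i\pm2^{\nu(i)}$, each time with a coefficient of absolute value at most $\varepsilon$. Hence

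$$|a_e|\le \tfrac12\delta^2+2\varepsilon y\delta\le N^2,\qquad |w_e|\le\delta\le N,$$

and we may take $K=N^5$. Multiplying all means and variances by $2\varepsilon^{-2k}$ preserves the number of corners and makes them positive integers with $O(k^2)=O(\log^2n)$ bits. In particular, the instances have size polynomial in $n$.

This order is optimal. Distinct corners have distinct means, so nonnegative integer weights of $\beta$ bits allow at most $n2^\beta$ corners. Having $n^{\Omega(\log n)}$ corners therefore requires $\beta=\Omega(\log^2n)$.

### 5.2 Undirected graphs

Lemmas 1 and 2 apply after replacing each edge by two opposite arcs. For Lemma 3, take $K=N^5$ and forget the directions. For $\lambda>0$, every edge has $\mu_e+\lambda\sigma_e^2$ between $(1+\lambda)(K-N^2)$ and $(1+\lambda)(K+N^2)$. Since

$$(N+1)(K-N^2)>N(K+N^2),$$

a minimizing path has exactly $N$ edges, and so is one of the directed paths. Theorem 1 therefore holds for undirected graphs as well.

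## 6 Conclusion

The theorem of [10] follows from a tangent inequality, a doubling argument and the cost function (2). The last of these gives a direct proof of Carstensen's bound, with weights whose bit length has optimal order.

We have not tried to optimize the constant in the exponent, which our bounds place between $1/9$ and $1$. The argument also does not settle whether (1) can be solved in polynomial time by a method that avoids listing the extreme points.

## References

1. M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21(1):54–58, 1992.
2. P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. Ph.D. thesis, University of Michigan, 1983.
3. K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *Proc. of FOCS*, 2019. arXiv:1811.05115.
4. D. Gusfield. *Sensitivity analysis for combinatorial optimization*. Ph.D. thesis, University of California, Berkeley, 1980.
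5. P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *Electronic Colloquium on Computational Complexity*, TR20-189, 2020.
6. H. Ishii, S. Shiode, T. Nishida, and Y. Namasuya. Stochastic spanning tree problem. *Discrete Applied Mathematics*, 3:263–273, 1981.
7. C. Michini and Y. Wang. Polyhedral structures for parametric linear programs. arXiv:2612.23316, 2026.
8. K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2):253–267, 2001.
9. L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.
10. E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *Proc. of ESA*, 2006.
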